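\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}

\title{A $1/e$ Law for Listening\\ in Multiplayer Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multiplayer Multi-Armed Bandit (MMAB) problem with $M$ players, the DPE algorithm of Proutiere and Wang attains the centralized regret with a finite expected number of messages. However, its $M-1$ followers never learn that the last message has been sent, and must watch for collisions forever. We ask how many players really have to. For every $L$ and every instance, we determine the optimal asymptotic regret when all but $L$ players eventually switch off their collision detectors. With at least $2M$ arms, its worst-case ratio to the centralized regret is exactly $\max\{1,\frac1{L+1}+\dots+\frac1M\}$. Hence the number of listeners that is necessary and sufficient for centralized performance is within one of $M/e$, and having no listener at all costs a factor of about $\log M$ rather than $M$. One algorithm attains the optimal constant exactly. Another comes arbitrarily close to it with a finite expected number of collisions.
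\end{abstract}

\section{The Multiplayer MAB problem with few listeners}

We consider $M\ge2$ players and $K>M$ arms. In round $t$, arm $k$ produces a Bernoulli draw $X_k(t)$ of mean $\mu_k$, and all draws are independent. The unknown vector $\mu$ lies in the set $\Theta$ of vectors of $(0,1)^K$ with distinct entries. Unless stated otherwise, arms are numbered so that $\mu_1>\dots>\mu_K$. Player $i$ selects an arm $k_i(t)$ and observes its draw. She collects the draw only if she is alone on the arm, and a \emph{collision detector} tells her whether she was. This is feedback model I of \cite{BK}. The players know $K$ but need not know $M$. Each decides from her own observations and from random seeds, which may be shared. The regret of a policy is
\[
R(T)=T\sum_{j=1}^M\mu_j-\sum_{t=1}^T\sum_{i=1}^M\EE\big[\mu_{k_i(t)}\mathbf 1\{i\text{ is alone in round }t\}\big].
\]
A policy is \emph{uniformly good} if $R(T)=o(T^\alpha)$ for all $\alpha>0$ and $\mu\in\Theta$. By \cite{AVW}, such a policy, even a centralized one, has
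\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge C(\mu):=\sum_{k>M}\frac{\mu_M-\mu_k}{\kl(\mu_k,\mu_M)},
\]
where $\kl$ is the Bernoulli Kullback--Leibler divergence.

DPE \cite{PW,WPAJR} attains $C(\mu)$. A leader does all the exploration and sends updates to the followers through collisions, a channel introduced in \cite{BP}. The expected number of updates is finite, but an update may come at any time. Must every follower keep listening?

To make the question precise, we let each player switch her detector off, for good, at a stopping time $\tau_i\in\{0,1,\dots,\infty\}$ of her observations. She is then \emph{deaf}: she sees only the draws of the arms she selects. A player with $\tau_i=\infty$ is a \emph{listener}. (In \cite{PW} a collision also hides the draw, so it cannot be ignored. This is why we keep the two observations separate. DPE runs unchanged in our model, with $M-1$ listeners.)

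For $j\le M$, let $\cP_j(\mu)$ be the set of nonnegative vectors $(x_k)_{k>M}$ such that
\[
\sum_{k\in A}x_k\,\kl(\mu_k,\mu_j)\ge1\qquad\text{for all }A\subseteq\{M+1,\dots,K\}\text{ with }|A|=M-j+1 .
\]
For $0\le L\le M$, consider the following linear program over nonnegative matrices $\eta$ with rows $\eta_1,\dots,\eta_M$:
\begin{equation}\label{eq:lp}
\begin{aligned}
C_L(\mu):=\min_\eta\ &\sum_{i\le M}\sum_{k>M}(\mu_M-\mu_k)\,\eta_{i,k}\\
\text{subject to }\ &\eta_i\in\cP_i(\mu)\ \text{ for } i\le M-L,\qquad \sum_{i\le M}\eta_i\in\cP_M(\mu).
\end{aligned}
\end{equation}
We prove that $C_L(\mu)$ is the optimal regret constant with $L$ listeners. We also prove that $C_L=C$ on all of $\Theta$ if and only if
\begin{equation}\label{eq:threshold}
\frac1{L+1}+\frac1{L+2}+\dots+\frac1D\le1,\qquad D:=\min(M,K-M).
\end{equation}
For example, with 100 players and at least 200 arms, 37 listeners are necessary and sufficient for centralized performance. With no listener, the regret constant is at most $5.19\,C(\mu)$.

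To our knowledge, the number of listeners has not been studied before. The closest results concern policies that do not communicate. Lower bounds as large as $MC(\mu)$ were stated in \cite{LZ,BK}, under assumptions on how the players share the best arms. They were contradicted in \cite{BP} by signalling through collisions, and the survey \cite{survey} reports that the factor $M$ remains valid when collision information is not used. Our case $L=0$ shows that this does not extend to all uniformly good policies: given ranks and $M$ in advance, our exact algorithm then needs no detector at all. Deaf players also appear, under the name of undetectable collisions, in \cite{BBS,LS}. Those works determine minimax and gap-dependent rates up to factors polynomial in $K$ and $\log T$, and do not address the asymptotic constant. Deafness differs from the no-sensing model, where collisions lower the observed rewards and can still carry messages \cite{HCT}. For players who do not collide, the effect of the communication schedule on regret is studied in \cite{LCZ}.

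\section{Decentralized Shared Exploration}

Our algorithm, DSE (Decentralized Shared Exploration), rests on two observations. First, a deaf player need not know the set of the $M$ best arms. She only needs to know that her own arm is in it. If she holds arm $j$, this fails only when $d=M-j+1$ outside arms all beat hers, so a fraction $1/d$ of the usual exploration of each outside arm is enough for her. Second, her samples are useful to the listeners, because she can still cause collisions. If she does so whenever her samples look wrong, her silence is evidence. The fractions $1/d$ therefore count towards the exploration that the team must perform anyway, and they are free as long as their sum is at most 1.

The rotation in Step 2 below is that of DPE, and exploring only in place of the $M$-th arm comes from \cite{CMPL}. Estimating the instance, following the solution of a program of Graves--Lai type \cite{GL}, and falling back on a safe policy after an anomaly is the scheme of \cite{LSz}.

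DSE has a parameter $\eps\in(0,1]$, and $L$ may be any function of $M$ and $K$. Write $B(\nu,\rho)=\{\lambda\in\mathbb R^K:\|\lambda-\nu\|_\infty\le\rho\}$. Such a box is \emph{$\eps$-flat} if it is contained in $\Theta$ and, for all $j\ne k$, each of the functions $\lambda\mapsto|\lambda_j-\lambda_k|$ and $\lambda\mapsto\kl(\lambda_k,\lambda_j)$ varies on it by a factor of at most $1+\eps$. All points of a flat box order the arms in the same way. The \emph{plan} of $\nu\in\Theta$ is the lexicographically smallest optimal solution of (\ref{eq:lp}) at $\nu$.

\subsection{Initialization phase}

\noindent{\bf Ranks.} The players first run the initialization of \cite[Section 2.1]{PW}. It has finite expected duration, all players know when it ends, and they then know $M$ and hold distinct ranks $1,\dots,M$. We identify players with their ranks. Player 1 can now broadcast a bit in $M-1$ rounds. Each player $i\ge2$ stays on arm $i$, while player 1 either visits arms $2,\dots,M$ or stays on arm 1.

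\medskip\noindent{\bf Anchor.} A \emph{sweep} consists of $K$ rounds, in the $u$-th of which player $i$ selects arm $[(u+i)\bmod K]+1$. Let
\[
r_N=\sqrt{\log(4KMN/\eps)/N}.
\]
This sequence decreases, and $Nr_N^2\ge1$. The players perform sweeps. After the $N$-th, player 1 broadcasts whether the box of radius $3r_N$ around her empirical means is $\eps$-flat. Let $s$ be the first $N$ for which it is. She then broadcasts her $K$ success counts, so that everyone knows her vector $\nu$ of empirical means. We call $\nu$ the \emph{anchor}, and put $r=r_s$ and $B=B(\nu,3r)$. Players $1,\dots,M-L$ now switch off their detectors.

\subsection{Exploration-exploitation phase}

The players renumber the arms so that $\nu_1>\dots>\nu_K$, and compute the plan $\eta$ of $\nu$. Arm $i$ is the \emph{home} of player $i$, so the deaf players have the best homes. For each set $S$ of $M$ arms, define a bijection $\phi_S$ from the players to $S$: put $\phi_S(i)=i$ if $i\in S$, and match the remaining players and arms in increasing order. Thus a player who only knows that her home is optimal does not conflict with one who has learnt the whole optimal set.

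Time is divided into epochs $n=1,2,\dots$, described in Algorithm \ref{alg}. Each player \emph{records} the draws she observes in Steps 1 and 2, and no others. We write $N_k$ for her number of records of arm $k$, and $\hat\mu_k$ for their average. In each epoch she is either \emph{calm} or \emph{alert}. Everyone starts calm and follows the plan. An alert player learns the optimal set by herself, and stays alert forever.

\begin{algorithm}[htb]
{\bf 1. Sweeps.} If $n$ is a perfect square, perform $s$ sweeps. Then, in every epoch, fix a list $(\ell_1,\dots,\ell_M)$ of arms and a rate $q_k$ for each unlisted arm.\\
\quad\emph{Calm:} $\ell_m=m$, and $q_k=(1+\eps)^2\eta_{i,k}$.\\
\quad\emph{Alert:} list the $M$ best empirical arms, best first, and let $q_k=3/\kl(\hat\mu_k,\hat\mu_{\ell_M})\in[0,\infty]$.\\
{\bf 2. Exploration} ($KMsn^2$ rounds). In the $u$-th round, let $m=[(u+i)\bmod M]+1$. If $m=M$ and some unlisted arm has $N_k<nq_k$, select the first such arm. Otherwise select $\ell_m$.\\
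{\bf 3. Exploitation} ($2Kn^2+\lceil e^n\rceil$ rounds).\\
\quad\emph{Calm:} \emph{check} that $\|\hat\mu-\nu\|_\infty\le2r$. If the check fails, raise the \emph{alarm}: select arms $M-L+1,\dots,M$ in the first $L$ rounds. Select arm $i$ in all other rounds.\\
\quad\emph{Alert:} let $I_k=\{x:N_k\kl(\hat\mu_k,x)\le2n\}$. If $M$ of these intervals lie strictly above all the others, let $S$ be the set of their arms. Otherwise \emph{resample}: perform $n^2$ sweeps, and let $S$ be the set of the $M$ best arms on these draws alone. Select $\phi_S(i)$ in the remaining rounds.\\
At the end of the epoch, become alert if the check failed or a collision was detected.
\caption{DSE: epoch $n$ for player $i$ (ties are broken by index)}\label{alg}
\end{algorithm}

Until some check fails, all players are calm and there is no collision. In the first epoch where a check fails, each listener either fails her own check or is hit by an alarm while at home. Therefore:
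\begin{equation}\label{eq:silence}
\text{if a listener is calm in an epoch, then so is every player.}
\end{equation}

\subsection{An exact variant}\label{sec:exact}

DSE loses a little because its anchor is fixed. The variant DSE$_0$ refreshes the anchor, using the fact that players on the same arm see the same draw. Players $1,\dots,M-L$ switch off as soon as the ranks are known, and the epochs start at once.

If $n$ is a perfect square, epoch $n$ opens with a \emph{joint sweep}, in which all players select arms $1,\dots,K$ together. These draws are not recorded. Let $\nu^n$ be the vector of their averages over epochs $1,\dots,n$. Let $\eta^n$ be the plan of $\nu^n$, written with the original arm labels and with zero columns for the $M$ best arms of $\nu^n$. If $\nu^n\notin\Theta$, or if an entry of the plan exceeds $n$, put $\eta^n=0$ instead. Let $x^n=\eta^1+\dots+\eta^n$.

Epoch $n$ uses $s=1$, $r=n^{-1/5}$ and the anchor $\nu^n$, which defines the homes and the maps $\phi_S$ for this epoch. Let $\eps_n$ be the smallest $\eps\in[n^{-1/2},1]$ such that $B(\nu^n,3r)$ is $\eps$-flat and $(1+\eps)x^n/n$ satisfies the constraints of (\ref{eq:lp}) at $\nu^n$. The epoch is \emph{valid} if $\eps_n$ exists and the entries of $(1+\eps_n)^3x^n/n$ are at most $n$. These entries are then the rates. In an invalid epoch all rates are 0.

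All players perform Steps 1 and 2 and the first $L$ rounds of Step 3 as calm players with these rates. A player then \emph{falls back} if the epoch is invalid, if her check failed, or if she detected a collision in these $L$ rounds. In that case she resamples and selects $\phi_S(i)$ for the rest of the epoch. Otherwise she stays at home. There is no alert state.

\section{Regret Analysis}

We now state the lower bound, the matching upper bound, and their comparison with the centralized constant.

\begin{theorem}\label{th:low}
Let $\Lambda$ be the (possibly random) number of listeners of a uniformly good policy. For every $\mu\in\Theta$,
\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\EE_\mu[C_\Lambda(\mu)].
\]
In particular, the bound is at least $C_L(\mu)$ if $\Lambda\le L$ almost surely.
\end{theorem}

\begin{theorem}\label{th:up}
Let $0\le L\le M$ and $\mu\in\Theta$. Under both algorithms, all but $L$ players switch off after a finite expected time.
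\begin{enumerate}
\item[(i)] DSE satisfies $\limsup_TR(T)/\log T\le(1+\eps)^6C_L(\mu)$, and its expected total number of collisions is finite.
\item[(ii)] DSE$_0$ satisfies $\lim_TR(T)/\log T=C_L(\mu)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:e}
With $D=\min(M,K-M)$,
\[
\sup_{\mu\in\Theta}\frac{C_L(\mu)}{C(\mu)}=\max\Big\{1,\sum_{L<d\le D}\frac1d\Big\}.
\]
Hence some policy with at most $L$ listeners attains $C(\mu)$ for every $\mu\in\Theta$ if and only if $L\ge L^*$, where $L^*$ is the least $L$ satisfying (\ref{eq:threshold}). Moreover, $|L^*-D/e|<1$.
\end{theorem}

The integer $L^*$ is also the number of candidates skipped by the optimal rule in the secretary problem with $D+1$ candidates \cite{GM}. The joint sweeps of DSE$_0$ cause of the order of $\sqrt{\log T}$ collisions. We leave open whether the exact constant can be attained for every $L$ with a finite expected number of collisions.

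\subsection{Preliminaries}

We use Hoeffding's and Pinsker's inequalities, and the following Chernoff bounds. If $\bar X$ is the average of $N$ independent Bernoulli variables of mean $p$, then $\PP[\bar X\le x]\le e^{-N\kl(x,p)}$ for $x\le p$, and $\PP[N\kl(\bar X,p)>y]\le2e^{-y}$. Whether a player records $X_k(t)$ is decided before round $t$, so her successive records of arm $k$ are i.i.d.

The next lemma is the change of measure of \cite{LR}, applied to the whole team or to one deaf player. It is proved in the appendix. Let $T_{i,k}$ be the number of rounds up to $T$ in which player $i$ selects arm $k$.

\begin{lemma}\label{lem:com}
Let $\mu,\lambda\in\Theta$ and $\gamma\in(0,1)$. Fix a player $i$, an arm $j$, and rounds $t=t(T)\le T$ such that $\PP_\lambda[k_i(t)=j]\le T^{-1+o(1)}$. Then the $\PP_\mu$-probability of each of the following events tends to 0:
\begin{enumerate}
\item[(a)] $k_i(t)=j$ and $\sum_{i'}\sum_kT_{i',k}\,\kl(\mu_k,\lambda_k)\le(1-\gamma)\log T$;
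\item[(b)] $k_i(t)=j$, $\tau_i\le\sqrt{\log T}$ and $\sum_kT_{i,k}\,\kl(\mu_k,\lambda_k)\le(1-\gamma)\log T$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:plan}
The plan $\eta$ of $\nu$ satisfies $\eta_{i,k}\le1/\kl(\nu_k,\nu_M)$. If $\nu$ and $\lambda$ lie in the same $\eps$-flat box, then $(1+\eps)\eta$ is feasible for (\ref{eq:lp}) at $\lambda$, and
\[
\sum_{i,k}(\lambda_M-\lambda_k)\eta_{i,k}\le(1+\eps)^3C_L(\lambda).
\]
\end{lemma}

\begin{proof}
An entry equal to $1/\kl(\nu_k,\nu_M)$ satisfies by itself every constraint in which it appears, so a larger entry is not optimal. Passing between $\nu$ and $\lambda$ changes every coefficient of (\ref{eq:lp}) by a factor of at most $1+\eps$. This gives the feasibility claim, and also $C_L(\nu)\le(1+\eps)^2C_L(\lambda)$. The displayed sum is at most $(1+\eps)C_L(\nu)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}

Fix $\gamma\in(0,1)$. For each $j\le M$ and each $A\subseteq\{M+1,\dots,K\}$ of size $M-j+1$, choose $\lambda=\lambda^{j,A}\in\Theta$ that agrees with $\mu$ outside $A$ and satisfies
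\[
\lambda_k>\mu_j\quad\text{and}\quad(1-\gamma)\kl(\mu_k,\lambda_k)\le\kl(\mu_k,\mu_j)\qquad\text{for }k\in A .
\]
Under $\lambda^{j,A}$, arm $j$ is beaten by $M$ arms.

Call a round \emph{optimal} if the players select the $M$ best arms, one each. In each instance, any other round costs at least a positive constant. The instances $\mu$ and $\lambda^{j,A}$ are finitely many and the policy is uniformly good. By averaging over rounds, there is thus a deterministic $t=t(T)\le T$ that is optimal with probability at least $1-T^{-1+o(1)}$ under each of them. In particular, $\PP_{\lambda^{j,A}}[k_i(t)=j]\le T^{-1+o(1)}$ for every $i$.

Let $y_{i,k}=T_{i,k}/((1-\gamma)^2\log T)$ for $k>M$. With $\PP_\mu$-probability tending to 1, round $t$ is optimal and every finite $\tau_i$ is at most $\sqrt{\log T}$. Apply Lemma \ref{lem:com}(a) to all $i$ and all $\lambda^{M,\{k\}}$, and Lemma \ref{lem:com}(b) to all $i$ and all $\lambda^{j,A}$. We find that, with probability tending to 1,
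\begin{equation}\label{eq:feas}
\sum_iy_i\in\cP_M(\mu),\qquad y_i\in\cP_{k_i(t)}(\mu)\ \text{ whenever }\tau_i<\infty .
\end{equation}

We have $\cP_{j+1}(\mu)\subseteq\cP_j(\mu)$, as is seen by removing one element of $A$ and using $\kl(\mu_k,\mu_j)\ge\kl(\mu_k,\mu_{j+1})$. Order the $M-\Lambda$ deaf players by the distinct arms they hold in round $t$. The $j$-th of them holds an arm of index at least $j$, so her row belongs to $\cP_j(\mu)$. Hence, with probability tending to 1, a permutation of the rows makes $y$ feasible for (\ref{eq:lp}) with $L=\Lambda$.

If $m$ players select sub-optimal arms in a round, the others collect at most $\mu_1+\dots+\mu_{M-m}$ in expectation. Therefore
\[
R(T)\ge\EE\sum_i\sum_{k>M}(\mu_M-\mu_k)T_{i,k}\ge(1-\gamma)^2\big(\EE[C_\Lambda(\mu)]-o(1)\big)\log T .
\]
Letting $\gamma\to0$ completes the proof. \qed

\medskip
Since $\cP_j(\mu)$ is bounded away from 0 for $j>M-D$, (\ref{eq:feas}) also shows that a policy in which all players but one explore $o(\log T)$ times, as in DPE, needs at least $D-1$ listeners. Going below this number requires sharing the exploration.

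\subsection{Proof of Theorem \ref{th:up}}

Here $\mu$ need not be sorted. Let $S^*$ be the set of its $M$ best arms, and $\mu_*$ its $M$-th largest entry. The letter $c$ denotes positive constants that may depend on $\mu,M,K,\eps$, but not on $T$, on $n$, or on the outcome of the initialization. At most $\bar n=1+\log T$ epochs begin by round $T$. We first analyse DSE.

\begin{lemma}\label{lem:init}
We have $\EE[s]<\infty$, so the initialization has finite expected duration. The probability that some player ever becomes alert is at most $\eps/(4M)$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ such that $B(\mu,2\rho)$ is $\eps$-flat. Its sub-boxes are $\eps$-flat too, so $\PP[s>N]\le2Ke^{-2N\rho^2}$ as soon as $3r_N\le\rho$. Fixing the anchor takes at most $cs$ rounds.

Now consider, for each arm, the draws of player 1 in the initial sweeps and the records of the $M$ players. In each of these $(M+1)K$ sequences, the average of the first $N$ terms is within $r_N$ of its mean for all $N$, except with total probability at most
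\[
(M+1)K\sum_{N\ge1}2\Big(\frac{\eps}{4KMN}\Big)^2\le\frac\eps{4M}.
\]
Every check uses at least $s$ records per arm. Outside the exceptional event, $\nu$ and $\hat\mu$ are therefore both within $r$ of $\mu$, and no check fails.
\end{proof}

\begin{lemma}\label{lem:quota}
If the rates of a player in epoch $n$ are at most $sn$, then after Step 2 she has $N_k\ge nq_k$ for each unlisted arm and $N_k\ge sn^2$ for each listed arm. This condition always holds for a calm player of DSE.
\end{lemma}

\begin{proof}
Each value of $m$ occurs $Ksn^2$ times, and each unlisted arm is selected at most $sn^2$ times. So $\ell_M$ is selected at least $sn^2$ times, and this only happens once $N_k\ge nq_k$ for all unlisted $k$. As $B\subseteq\Theta$, the entries of $\nu$ are more than $6r$ apart. By Lemma \ref{lem:plan} and Pinsker's inequality, calm rates are at most $4/(72r^2)\le s$.
\end{proof}

In the next two lemmas, probabilities are conditional on the initialization, and arms are numbered according to the anchor. The anchor may be far from $\mu$.

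\begin{lemma}\label{lem:calm}
Let $n\ge1$, and let $p$ be the probability that player $i$ is calm in epoch $n+1$.
(a) If $\mu\notin B$, then $p\le e^{-2\lfloor\sqrt n\rfloor}$.
(b) If $i\notin S^*$, then $p\le e^{-(1+\eps)n}$.
\end{lemma}

\begin{proof}
As long as a player is calm, her selections in Steps 1 and 2 follow a deterministic schedule, and the $M$ schedules never collide. Let $\bar X_{i',k}$ be the average of the draws of arm $k$ that the schedule of player $i'$ prescribes in epochs $1,\dots,n$. These $MK$ averages are independent, and Lemma \ref{lem:quota} bounds their sample sizes from below. If $i$ is calm in epoch $n+1$, then
\begin{equation}\label{eq:pass}
|\bar X_{i',k}-\nu_k|\le2r\quad\text{for all }k
\end{equation}
holds for $i'=i$. If $i$ is also a listener, it holds for every $i'$ by (\ref{eq:silence}).

(a) Some arm has $|\mu_k-\nu_k|>3r$, and it has at least $s\lfloor\sqrt n\rfloor$ samples. Hoeffding's inequality and $sr^2\ge1$ give the bound.

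(b) If $|\mu_j-\nu_j|>3r$ for some $j\le M$, the same argument gives $p\le e^{-2sn^2r^2}\le e^{-2n}$. Otherwise $\mu_1>\dots>\mu_M$ and $\mu_i\ge\nu_i-3r$. At least $M$ arms beat arm $i$, and only $i-1$ of them are among the first $M$. So there is a set $A\subseteq\{M+1,\dots,K\}$ of size $M-i+1$ with $\mu_k>\nu_i-3r>\nu_k+2r$ for $k\in A$. By flatness,
\[
\kl(\nu_k+2r,\mu_k)\ge\kl(\nu_k+2r,\nu_i-3r)\ge\kl(\nu_k,\nu_i)/(1+\eps).
\]
The Chernoff bound then gives, for every player $i'$ and every $k\in A$,
\begin{equation}\label{eq:one}
\PP[\bar X_{i',k}\le\nu_k+2r]\le\exp\big(-(1+\eps)\,n\,\eta_{i',k}\,\kl(\nu_k,\nu_i)\big).
\end{equation}
If $i$ is deaf, multiply (\ref{eq:one}) over $k\in A$ with $i'=i$, and use $\eta_i\in\cP_i(\nu)$. If $i$ is a listener, fix $k\in A$, multiply over $i'$, and use $\sum_{i'}\eta_{i'}\in\cP_M(\nu)$ together with $\kl(\nu_k,\nu_i)\ge\kl(\nu_k,\nu_M)$.
\end{proof}

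Choose $\delta>0$ such that $B(\mu,2\delta)$ is $\frac14$-flat. Let $\mathcal G_n$ be the event that, for every player, every arm $k$ and every $N\ge\lfloor\sqrt n\rfloor$, the average of the first $N$ records is within $\delta$ of $\mu_k$. Hoeffding's inequality gives $\PP[\mathcal G_n^c]\le ce^{-2\delta^2\sqrt n}$.

\begin{lemma}\label{lem:alert}
(a) There is $n_0$, depending only on $\mu$ and $M$, such that the following holds on $\mathcal G_n$ for $n\ge n_0$. Every player who is alert in epoch $n$ lists the $M$ best arms in the right order, has rates $q_k\le4/\kl(\mu_k,\mu_*)$, and does not resample.

(b) For every $n$, the probability that a given player is alert in epoch $n$ and chooses $S\ne S^*$ is at most $csn^3e^{-2n}$.
\end{lemma}

\begin{proof}
(a) From the end of Step 1 on, her empirical means lie in $B(\mu,\delta)$. This gives the order and, by flatness, the bound on the rates. For large $n$, Lemma \ref{lem:quota} applies and $n^{-1/2}\le\delta$. For $j\in S^*$ we then have $N_j\ge n^2$, so Pinsker's inequality gives $I_j\subseteq[\mu_*-2\delta,1]$. For $k\notin S^*$ we have $\hat\mu_k<\mu_*-2\delta$ and, by flatness,
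\[
N_k\,\kl(\hat\mu_k,\mu_*-2\delta)\ge\tfrac45\cdot3n>2n .
\]
Hence $I_k$ lies strictly below $\mu_*-2\delta$.

(b) She has at most $2KMsn^3$ records. A union bound over arms and sample sizes shows that some $I_k$ misses $\mu_k$ with probability at most $csn^3e^{-2n}$. Otherwise a wrong set can only come from resampling, which errs with probability at most $2Ke^{-2\delta^2n^2}\le ce^{-2n}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:up}(i).} Condition on the initialization. Call epoch $n$ \emph{regular} if $n\ge n_0$, $\mathcal G_n$ holds, and either $\mu\in B$ or no player is calm. By Lemma \ref{lem:calm}(a), epoch $n$ is irregular with probability at most $ce^{-\sqrt n/c}$. A round costs at most $M$. We split the rounds into four groups.

\emph{Step 1.} These rounds cost at most $cs\sqrt{\bar n}$ and have no collision.

\emph{Step 2 and the first $2Kn^2$ rounds of Step 3, in irregular epochs.} The expected number of such rounds is at most $\sum_ncsn^2e^{-\sqrt n/c}\le cs$.

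\emph{The other rounds of Step 3.} By Lemma \ref{lem:alert}(a), nobody resamples in these rounds. So player $i$ selects $\phi_{S^*}(i)$ unless she is raising her alarm, or is calm with $i\notin S^*$, or is alert with $S\ne S^*$. She raises at most one alarm. By Lemmas \ref{lem:calm}(b) and \ref{lem:alert}(b), the expected number of non-optimal rounds in this group is at most
\[
ML+c\sum_ne^n\big(e^{-(1+\eps)(n-1)}+sn^3e^{-2n}\big)\le cs .
\]

\emph{Step 2 in regular epochs.} All players list the $M$ best arms in the right order, so there is no collision. A round costs $\mu_*-\mu_k$ if an unlisted arm $k$ is selected, and nothing otherwise. Player $i$ selects $k$ at most $(1+\eps)^2\eta_{i,k}\bar n+1$ times while calm, and calm players are present only if $\mu\in B$. By Lemma \ref{lem:plan}, these selections cost at most $(1+\eps)^5C_L(\mu)\bar n+c$ in total. By Lemma \ref{lem:alert}(a), the selections of alert players cost at most $4MC(\mu)\bar n+c$, and they cost nothing if nobody becomes alert.

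Averaging over the initialization and using Lemma \ref{lem:init}, we get
\[
R(T)\le\big((1+\eps)^5C_L(\mu)+\eps C(\mu)\big)\bar n+c\sqrt{\bar n}.
\]
The last constraint of (\ref{eq:lp}) gives $C(\mu)\le C_L(\mu)$, and the regret bound follows. Collisions occur only in the initialization, in the second group, and in non-optimal rounds of the third group. The bounds on these do not depend on $T$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:up}(ii).} Condition on the rank assignment and on the draws of all joint sweeps. Steps 1 and 2 then follow a deterministic schedule without collisions. In a valid epoch, the first statement of Lemma \ref{lem:quota} applies with $s=1$. If player $i$ does not fall back, then (\ref{eq:pass}) holds for her, and it holds for all players if she is a listener. The argument of Lemma \ref{lem:calm}(b) thus applies with $\nu^n$, $\eps_n$ and the feasible matrix $(1+\eps_n)x^n/n$ in place of $\nu$, $\eps$ and $\eta$. A player whose home is outside $S^*$ therefore avoids falling back with probability at most
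\[
\max\big\{e^{-2n^{8/5}},e^{-(1+\eps_n)n}\big\}\le e^{-n-\sqrt n}.
\]
Resampling errs with probability at most $2Ke^{-2\delta^2n^2}$. Hence the last $\lceil e^n\rceil$ rounds of the epochs have a finite total expected cost, uniformly in the conditioning, which we now remove. The joint sweeps and Step 1 cost at most $c\sqrt{\bar n}$.

There remain at most $cn^2$ rounds in epoch $n$. Fix $\gamma\in(0,\frac12]$ and a $\gamma$-flat box $B(\mu,2\rho)$. Let $\mathcal H_n$ be the event that $\nu^m\in B(\mu,\rho)$ for all $m\in[n^{1/4},n]$, and that $\nu^n$ and the vectors $\hat\mu$ checked in epoch $n$ lie in $B(\mu,n^{-1/5})$. By Hoeffding's inequality,
\[
\PP[\mathcal H_n^c]\le2Kn\,e^{-2\rho^2\lfloor n^{1/8}\rfloor}+2K(M+1)e^{-2\lfloor\sqrt n\rfloor n^{-2/5}}.
\]
So $\sum_nn^2\PP[\mathcal H_n^c]<\infty$. It suffices to consider epochs where $\mathcal H_n$ holds and $n$ exceeds a constant depending on $\gamma$. Call them \emph{good}.

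In a good epoch, Lemma \ref{lem:plan} shows that the plans of $\nu^m$, $n^{1/4}\le m\le n$, have entries bounded by a constant, so they are not replaced by 0. It also shows that each $(1+\gamma)\eta^m$ is feasible at $\nu^n$. The earlier plans add at most $\sqrt n$ to each entry of $x^n$. Since the constraints are linear with nonnegative coefficients, $(1+2\gamma)x^n/n$ is feasible at $\nu^n$. Moreover $B(\nu^n,3n^{-1/5})\subseteq B(\mu,2\rho)$. Thus a good epoch is valid, with $\eps_n\le2\gamma$, and by Lemma \ref{lem:plan},
\begin{equation}\label{eq:x}
\sum_i\sum_{k\notin S^*}(\mu_*-\mu_k)x^n_{i,k}\le(1+\gamma)^3C_L(\mu)\,n+c\sqrt n .
\end{equation}

In a good epoch the anchor orders the arms correctly and no check fails, so only the selections of unlisted arms in Step 2 remain to be paid for. Let $n\le\bar n$ be the last good epoch, if there is one. The entries of $x^m$ are nondecreasing in $m$, so player $i$ makes at most $(1+2\gamma)^3x^n_{i,k}+1$ such selections of $k$ over all good epochs. By (\ref{eq:x}), $\limsup_TR(T)/\log T\le(1+2\gamma)^6C_L(\mu)$. Let $\gamma\to0$. The algorithm is then uniformly good, and Theorem \ref{th:low} gives the matching lower bound. \qed

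\subsection{Proof of Theorem \ref{th:e}}

Let $h=\sum_{L<d\le D}1/d$, and write $d=M-i+1$ for row $i$ of (\ref{eq:lp}). This row has constraints of its own exactly when $L<d\le D$. For such rows take $\eta_{i,k}=1/(d\,\kl(\mu_k,\mu_M))$, which defines an element of $\cP_i(\mu)$. Set the other rows to zero. If $h<1$, add $(1-h)/\kl(\mu_k,\mu_M)$ to each $\eta_{M,k}$. The resulting matrix is feasible, so $C(\mu)\le C_L(\mu)\le\max\{1,h\}C(\mu)$.

Conversely, averaging the constraints of such a row over all $A$ gives $\sum_k\eta_{i,k}\kl(\mu_k,\mu_i)\ge(K-M)/d$. Hence
\[
C_L(\mu)\ge h\,(K-M)\,\frac{\mu_M-\mu_{M+1}}{\kl(\mu_K,\mu_1)} .
\]
Let $\mu_1,\dots,\mu_M$ tend to $2/3$ and the other means to $1/3$. The ratio of the right-hand side to $C(\mu)$ tends to $h$, which proves the formula. The statement on policies follows from Theorems \ref{th:low} and \ref{th:up}(ii).

Finally, $h\le\log(D/L)$ for $1\le L\le D$, so $L^*\le\lceil D/e\rceil$. Also $h\ge\log\frac{D+1}{L+1}$, so $L^*\ge(D+1)/e-1$. \qed

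\appendix
\section{Change of measure}

\noindent{\bf Proof of Lemma \ref{lem:com}.} Let $F$ be the event in question. We declare some draws of rounds $u\le T$ to be \emph{revealed}. In case (a), these are the draws observed by at least one player. In case (b), they are all draws of rounds $u\le\sqrt{\log T}$ and, if $\tau_i\le\sqrt{\log T}$, the later draws observed by player $i$.

In both cases, the seeds and the previously revealed draws determine which draws are revealed in round $u$. The seeds and all revealed draws also determine whether $F$ occurs. In case (b), both facts hold because the observations of a deaf player do not depend on what the others do.

Let $Z_u$ be the log-likelihood ratio of $\mu$ against $\lambda$ for the draws revealed up to round $u$. Let $J_u$ be the sum of $\kl(\mu_k,\lambda_k)$ over the same draws. Then $\PP_\lambda[F]=\EE_\mu[\mathbf 1_Fe^{-Z_T}]$, so
\begin{equation}\label{eq:com}
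\PP_\mu\big[F,\ Z_T\le(1-\gamma/3)\log T\big]\le T^{1-\gamma/3}\,\PP_\lambda[F]\longrightarrow0 .
\end{equation}
On $F$, and for large $T$,
\[
J_T\le(1-\gamma)\log T+O(\sqrt{\log T})\le(1-2\gamma/3)\log T .
\]
In the filtration of the seeds and revealed draws, $J$ is predictable and $Z-J$ is a $\PP_\mu$-martingale. Its predictable quadratic variation is at most $vJ$ for a constant $v=v(\mu,\lambda)$, since arms with $\lambda_k=\mu_k$ contribute to neither process. Stop the martingale just before $J$ exceeds $\log T$. On $F$ it is not stopped before time $T$, so Chebyshev's inequality gives
\[
\PP_\mu\big[F,\ Z_T>(1-\gamma/3)\log T\big]\le\frac{9v}{\gamma^2\log T}.
\]
Together with (\ref{eq:com}), this proves that $\PP_\mu[F]\to0$. \qed

\end{document}
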